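# How Many Aggregation Trees Does a Network of Identical Sensors Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network attains its maximum lifetime by alternating among aggregation trees. This paper asks how many trees are needed. We consider directed networks in which the sensors have equal batteries, transmit at one fixed power, generate data at arbitrary rates and relay it without compression. Let $\Delta\ge2$ be the number of sensors adjacent to a base station. We prove that $O(\epsilon^{-1}\log\Delta)$ trees achieve a $(1-\epsilon)$ fraction of the maximum lifetime, whatever the size of the network, and we find such trees in expected polynomial time. The bound is optimal up to a constant factor for $2/\sqrt\Delta\le\epsilon\le1/2$. For the exact optimum, the worst-case number of trees is exactly $\binom\Delta2+1$. For $K$ sensors whose batteries and link costs differ by bounded factors, we prove the weaker bound $O(\epsilon^{-2}\log K)$.

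**Keywords:** sensor network, aggregation tree, confluent flow, randomized rounding

## 1. Introduction

Battery-powered sensors usually deliver their readings along a tree, in which each sensor forwards all it holds to one next hop. A fixed tree exhausts its busiest relays early, so a long-lived network has to change trees from time to time.

Xue, Cui and Nahrstedt [16] formulate lifetime maximization as a fractional packing of such *aggregation trees*. Their algorithm achieves a $(1-\epsilon)$ fraction of the optimum with $O(\epsilon^{-2}K\log K)$ trees, where $K$ is the number of sensors. A basic optimal solution of their linear program has at most $K$ trees. Every tree must be distributed to the sensors, and every change of tree must be coordinated across the network. This leads to two questions:

- How many trees are needed for a $(1-\epsilon)$ fraction of the maximum lifetime? Must the number grow with the network?
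- How many are needed for the maximum lifetime itself?

We answer both for *uniform* networks, in which all batteries are equal and all links have the same transmission cost. This is essentially the setting simulated in [16], where the batteries are equal and the transmission costs lie between 50 and 50.6 nJ/b. The answers depend on the number $\Delta$ of sensors adjacent to a base station, and not on $K$.

The contributions are as follows.

First, $O(\epsilon^{-1}\log\Delta)$ trees suffice in every uniform network (Theorem 2), and this is tight for $2/\sqrt\Delta\le\epsilon\le1/2$ (Theorem 4). In terms of a budget of $k\le\sqrt\Delta$ trees, the worst-case loss in lifetime is a factor
$$1+\Theta\!\left(\frac{\log\Delta}{k}\right).$$
The case $k=1$ is, up to constants, the confluent flow theorem of Chen et al. [4]. The dependence on $\epsilon$ is better than for general packing problems, where sampling gives $\epsilon^{-2}$ and this cannot be improved [9].

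Second, every uniform network has an optimal schedule with at most $\binom\Delta2+1$ trees, and some need that many (Theorem 5).

Third, our main tool rounds any acyclic flow to a random tree. It preserves the expected flow on every edge, and the flow on each edge has an exponential tail on the scale of the largest node load (Theorem 1). It also gives a weaker bound for networks that are not uniform (Theorem 3).

Section 2 describes the model and reduces the network to a small core. Section 3 presents the rounding algorithm, Section 4 constructs the schedules, and Section 5 proves the lower bounds. Section 6 discusses related works and Section 7 concludes.

## 2. Model and problem formulation

### 2.1. Network model

We use the model of [16]. The network is a directed graph on $K$ sensors and one or more base stations, and every sensor can reach a base station. Sensor $v$ generates data at rate $D_v>0$. Data is relayed without compression and may be delivered to any base station.

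Except in Section 4.3, the network is **uniform**: every sensor has energy reserve $E$, sending a unit of data costs $c^t>0$, and receiving one costs $c^r$, where $0\le c^r\le c^t$. A *gateway* is a sensor with a link to a base station. There are $\Delta\ge2$ gateways.

An *aggregation tree* gives each sensor one next hop, so that all data reaches a base station. With several base stations, these are the aggregation forests of [16]. A *schedule* is a list of trees with durations under which no sensor exceeds its reserve. Its *lifetime* is the sum of the durations. We write $T^*$ for the maximum lifetime when data may be split arbitrarily among paths, and $T_k$ for the maximum lifetime of a schedule with at most $k$ trees.

### 2.2. Problem formulation: Flows and tree flows

In an acyclic directed multigraph, call the nodes without outgoing edges *terminals*. A *flow* consists of edge values $f(e)\ge0$ and demands $D(v)\ge0$, positive at non-terminals. The *load* of a node is its inflow plus its demand,
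$$\ell(v)=\operatorname{in}(v)+D(v),$$
and each non-terminal must send out exactly its load. In a *tree flow*, each non-terminal uses one edge. Linear combinations of flows apply to the demands as well.

Take an optimal routing of a uniform network. Send all data directly to a base station from the first gateway it meets, and cancel cycles. Neither step increases any sensor's consumption. We obtain an acyclic flow $f$ whose terminals are the gateways. Choose units so that $T^*=1$ and $E=c^t+c^r=1$. The energy constraint becomes
$$\ell(v)-c^rD_v\le1. \tag{1}$$
Since $c^r\le1/2$ and $\ell(v)\ge D_v$, it implies
$$c^rD_v\le1,\qquad \ell(v)\le2. \tag{2}$$

### 2.3. The core

A *core node* is a gateway or a sensor at which $f$ uses at least two outgoing edges. For a sensor $v$, let $w(v)$ be the first core node reached from $v$ along $f$, possibly $v$ itself. The *core* $H$ is obtained from the support of $f$ by merging each $v$ into $w(v)$ and adding demands.

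Flows on $H$ with these demands correspond to flows on the support of $f$. The correspondence preserves tree flows and the loads of core nodes. In any such flow, a non-core sensor $v$ spends at most $\ell(v)$, while $w(v)$ receives and retransmits at least $\ell(v)$. Hence *the energy constraints need only be checked at core nodes*.

The next lemma uses the sawtooth cycles of [4] and the structure theory of Donovan et al. [6].

**Lemma 1.** In polynomial time one can find an optimal flow whose core, with $m$ edges and $n$ non-terminals, satisfies the following.

(a) Its nodes are partitioned into $\Delta$ directed paths, called *spines*, each ending at a gateway.

(b) $m-n\le\binom\Delta2$ and $m<\Delta^2$.

*Proof:* Form an undirected bipartite multigraph with a vertex $v^{\rm in}$ for every core node, a vertex $v^{\rm out}$ for every non-terminal, and an edge $u^{\rm out}v^{\rm in}$ for every edge $(u,v)$ of $H$. If it has a cycle, alternately increase and decrease the flow around the cycle. No load changes.

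Next suppose there are nodes $v_1,\dots,v_r$, indexed cyclically, such that $v_j^{\rm in}$ and $v_{j+1}^{\rm out}$ lie in one component, these $r$ components being distinct. Along a path from $v_j^{\rm in}$ to $v_{j+1}^{\rm out}$, alternately decrease and increase the flow, by the same amount for all $j$. The loads of the $v_j$ fall and all other loads are unchanged.

In either case, continue until an edge vanishes, and recompute the core. The flow remains feasible and its support shrinks. When neither operation applies, the components are trees. They can be numbered $1,\dots,c$ so that $v^{\rm in}$ always lies in an earlier component than $v^{\rm out}$.

Root each component at an in-vertex. Every out-vertex has degree at least two, so we can choose an edge to one of its children. The chosen edges have distinct heads, which proves (a).

Let component $j$ contain $b_j$ in-vertices. The in-vertices of a spine lie in strictly increasing components, and the root of each component starts a spine. Thus $b_j\le\Delta-(c-j)$, and
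$$m-n=\sum_{j=1}^c(b_j-1)\le\binom\Delta2 .$$
Finally, $m\ge2n$ gives $m\le2(m-n)<\Delta^2$. □

## 3. Rounding a flow to a random tree

In this section $f$ is any flow on an acyclic multigraph, with all loads at most $L$. We scale so that $L=1/4$.

### 3.1. State and invariants

The algorithm keeps a flow $x$, initially $f$, and perturbs it at random without changing its mean. When a node has only one outgoing edge left, that edge is *committed*.

The *working graph* is obtained by deleting edges of zero flow and contracting committed edges, adding demands. It is acyclic. Its nodes without outgoing edges are *outlets*, and the others are *inner* nodes. An original node that has been merged into an outlet is *absorbed*. For bookkeeping, an outlet may be split in two, which does not affect $x$.

A node is *narrow* if it has exactly one incoming edge, and *wide* if it has at least two. The tail of the edge into a narrow node $v$ is its *feeder* $p(v)$.

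We would like to hold fixed the inflow of every heavily loaded node. Along a long path of such nodes, however, this leaves no room for perturbation. We therefore mark some narrow inner nodes as *tied*, and bound their loads through a node further upstream. Define the *level* of an inner node by
$$\lambda(v)=\begin{cases}\lambda(p(v))+D(v)&\text{if $v$ is tied,}\\ \ell(v)&\text{otherwise.}\end{cases}$$
By induction in topological order,
$$\ell(v)\le\lambda(v),\qquad\text{and}\qquad \lambda(v)\le\lambda(p(v))+D(v)\ \text{ if $v$ is narrow.} \tag{3}$$

The *anchor* of an inner node $v$ is the first untied node in the sequence $v,p(v),p(p(v)),\dots$. An untied narrow inner node $v$ is *exposed* if
$$\operatorname{in}(v)\ge\max\{6,\lambda(p(v))\}-1 .$$

The algorithm maintains four invariants.

- **(I1)** Wide inner nodes have inflow at most $1/4$. Wide outlets have inflow at most $1$.
- **(I2)** Untied inner nodes have inflow at most $6$.
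- **(I3)** If $v$ is tied, then $\lambda(p(v))\ge5$.
- **(I4)** Every level is at most $9$. If the anchor of $v$ is exposed, then $\lambda(v)\le8$.

They hold initially, when no node is tied. They imply that every inner load and every outlet inflow is at most $9$.

An untied inner node is *frozen* if it is not narrow, or has load at least $6$, or feeds a tied node. The other untied inner nodes are *loose*. An outlet is *frozen* if it is wide and has inflow exactly $1$.

A vector $z$ on the working edges is *admissible* if:

- it has both a positive and a negative entry;
- adding it preserves conservation at every inner node and the inflow of every frozen node;
- adding it changes the inflow of at most two outlets, necessarily by opposite amounts.

### 3.2. Algorithm

**Table 1.** Algorithm **RandomTree**. While an inner node remains, perform the first operation that applies.

| Operation | Description |
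|---|---|
| Delete | Remove an edge of zero flow. If its head $v$ was tied, untie $v$ and every node reached from $v$ by a path of tied nodes. |
| Contract | If $(u,v)$ is the only edge leaving $u$, commit it and merge $u$ into $v$. The merged node is tied exactly when both were tied. |
| Split | If a frozen outlet has exactly two incoming edges, replace it by two outlets, one for each edge. |
| Tie | Tie an untied narrow inner node, provided that (I1)–(I4) still hold afterwards. |
| Shift | Find an admissible $z$. Take $\alpha,\beta$ maximal such that $x+\alpha z$ and $x-\beta z$ are nonnegative, give loose nodes load at most $6$, and give wide outlets inflow at most $1$. Move to $x+\alpha z$ with probability $\beta/(\alpha+\beta)$, and otherwise to $x-\beta z$. |

In a shift, $\alpha$ and $\beta$ are positive and finite. The flow on committed edges is updated by conservation.

### 3.3. Analysis

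**Lemma 2.** Every operation preserves (I1)–(I4).

*Proof:* This is immediate for Split and Tie.

*Delete.* If the head $v$ was not tied, no level changes. An inner node that becomes narrow has inflow at most $1/4$, so it is not exposed.

Suppose $v$ was tied, and let $w$ be a newly untied node. Its load is at most the total demand on the path from $v$ to $w$. In terms of the old levels, this demand is $\lambda(w)-\lambda(p(v))\le4$. Hence (I2) and (I4) hold at $w$, and neither $w$ nor any node it feeds is exposed. The nodes that remain tied keep their levels and anchors.

*Contract.* The merged node has inflow $\operatorname{in}(v)-D(u)$, which equals $\operatorname{in}(u)$ if $v$ was narrow. This gives (I1) and (I2). If $v$ is inner, the merged node has the old level of $v$, and all other levels are unchanged. This gives (I3).

For (I4), it suffices to show that if the merged node is exposed, then the old anchor of $v$ was exposed. In this case the merged node has inflow at least $5$, so both $u$ and $v$ were narrow. If $v$ was tied, its anchor was $u$, which had the same feeder and inflow as the merged node. If $v$ was untied, then by (3),
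$$\operatorname{in}(v)=\operatorname{in}(u)+D(u)\ge\max\{6,\lambda(p(u))\}+D(u)-1\ge\max\{6,\lambda(u)\}-1,$$
so $v$ was exposed.

*Shift.* The anchor of a tied node is frozen. So only loose nodes change their levels, and those levels stay at most $6$. In particular, $\max\{6,\lambda(p(v))\}$ is unchanged for every narrow $v$, and no frozen node becomes exposed. The invariants follow from this and the choice of $\alpha,\beta$. □

**Lemma 3.** If an inner node remains and none of the first four operations applies, then an admissible vector exists and can be found in polynomial time.

*Proof:* Every inner node has at least two outgoing edges, and every unfrozen inner node is narrow. For a frozen inner node $r$, let its *region* consist of $r$ and all nodes reached from it through unfrozen inner nodes, excluding outlets and other frozen nodes. The regions are out-trees that partition the inner nodes. A region with $s$ nodes has at least $s+1$ leaving edges.

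Classify a leaving edge by its head:

- type 0 if the head is frozen and narrow;
- type 1 if the head is frozen and wide;
- type 2 if the head is an unfrozen outlet.

Let $n_i(r)$ count the edges of type $i$ leaving the region of $r$. Call the region *active* if $n_1(r)+n_2(r)>0$. Put $\sigma(r)=n_1(r)+2n_2(r)-2$ for active regions, and $\sigma(r)=0$ for the others. We claim that
$$\sigma(r)+n_0(r)\ \ge\ \mathbf 1[\,r\text{ is narrow}\,], \tag{4}$$
with strict inequality if $n_2(r)\ge2$.

For an inactive region, the left side is at least $2$. For an active region, it equals $(n_0+n_1+n_2-2)+n_2$. So the claim can fail only if $r$ is narrow, its region is $\{r\}$, and it has exactly two outgoing edges, of types $(1,1)$ or $(1,0)$. Such an $r$ feeds no tied node, so $\ell(r)\ge6$. An edge of type 1 carries at most $1$, which excludes $(1,1)$.

In the remaining case, let $w$ be the head of the edge of type 0. Then $\operatorname{in}(w)\ge\ell(r)-1$. Hence $w$ is exposed, and $\ell(r)\le7$ by (I2). We show that Tie applies, a contradiction. Tying only raises levels, so it never creates an exposed node.

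- If $r$ is exposed, tie $r$. Its feeder has level at least $\operatorname{in}(r)\ge5$. Its own level becomes $\lambda(p(r))+D(r)\le\ell(r)+1\le8$, and no other level changes.
- If $r$ is not exposed, tie $w$. Its feeder has level at least $6$. The nodes anchored at $w$ had levels at most $8$, and these rise by $\ell(r)-\operatorname{in}(w)\le1$. Their new anchor $r$ is not exposed.

This proves the claim. Edges of type 0 correspond bijectively to narrow frozen inner nodes, so summing (4) gives $\sum_r\sigma(r)\ge0$.

Now form a bipartite multigraph $\Gamma$. On one side are the $a$ active regions. On the other are the $b$ frozen wide nodes and one extra vertex representing all unfrozen outlets. The edges are those of types 1 and 2. Then
$$2|E(\Gamma)|=2a+\sum_r\sigma(r)+\sum_{v\text{ frozen and wide}}\operatorname{indeg}(v)\ \ge\ 2a+2b. \tag{5}$$

Some inner node has edges only to outlets. If one of these outlets is frozen, it has indegree at least three, since Split does not apply. Otherwise the region of this node has $n_2\ge2$. Either way (5) is strict. So $\Gamma$ has at least $a+b+1$ edges and contains a simple cycle.

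Put $+1$ and $-1$ alternately on the cycle, and $0$ on all other leaving edges. On each edge within a region, put the sum of the values on the leaving edges below it. The values leaving each region sum to zero, as do those entering each frozen node. The cycle visits the extra vertex at most once. Hence the vector is admissible. □

The next lemma bounds the demand that outlets collect in the future. Let $\theta=1/20$.

**Lemma 4.** Condition on the state at any time, and fix a set of outlets with total inflow $y$. Let $Y$ be the demand absorbed afterwards by these outlets and their descendants under Split. Then $\mathbb E\,e^{\theta Y}\le e^{4\theta y}$.

*Proof:* Give an outlet of inflow $t$ the potential
$$\phi_{\rm w}(t)=1+4\theta t\ \text{ if it is wide},\qquad \phi_{\rm n}(t)=1+2\theta t+2\theta\min\{t,\tfrac14\}\ \text{ otherwise}.$$
Both functions are increasing and concave. Also $\phi_{\rm n}\le\phi_{\rm w}$, with equality on $[0,1/4]$. On their domains, $[0,1]$ and $[0,9]$ respectively, they are at most $2$ and have slope at least $2\theta$. Therefore each satisfies
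$$e^{\theta\delta}\phi(t-\delta)\le\phi(t)\qquad(0\le\delta\le t). \tag{6}$$

Let $W$ be the product of the potentials of the tracked outlets, multiplied by $e^{\theta A}$, where $A$ is the demand they have absorbed since the conditioning. We check that $W$ is a supermartingale.

Delete cannot increase $W$. By (6), neither can Contract, since an outlet that changes from narrow to wide has new inflow at most $1/4$ by (I1). Split does not increase $W$ because, for $t_1+t_2=1$,
$$\phi_{\rm n}(t_1)\phi_{\rm n}(t_2)\le e^{3\theta}\le1+4\theta .$$

In a shift, at most two outlet inflows change, by $\xi$ and $-\xi$ with $\mathbb E\,\xi=0$. One potential increases with $\xi$ and the other decreases, so their covariance is nonpositive. By concavity, neither increases in expectation. Thus $W$ does not increase in expectation.

Initially $W\le e^{4\theta y}$, and at the end $W=e^{\theta Y}$. □

**Theorem 1.** Let $f$ be a flow on an acyclic multigraph with all loads at most $L$. In polynomially many steps, **RandomTree** returns a tree flow $g$ with the same demands such that, for every edge $e$,
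$$\mathbb E\,g(e)=f(e),\qquad \mathbb E\left[\exp\!\left(\frac{g(e)}{80L}\right)-1\right]\le\frac{2f(e)}{L}.$$

*Proof:* There are linearly many deletions and contractions. The same holds for splits, since a split destroys a wide outlet and only a contraction can create one. Between these operations, each node is tied at most once. Each shift either makes an edge vanish or freezes a loose node or an outlet. So by Lemma 3, the algorithm reaches a tree flow after polynomially many steps. The flow $x$ is a martingale, which gives $\mathbb E\,g=f$.

Keep the scaling $L=1/4$ and fix $e$. Until the tail of $e$ is absorbed, $x(e)\le9$. Suppose that the tail has been absorbed with $e$ committed. Say that a working edge *leads to* $e$ if the committed path from its original head contains $e$. An outlet is *relevant* if one of its incoming edges leads to $e$, and *mixed* if, in addition, another does not.

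At most one outlet is mixed at any time. Indeed, at most one is relevant when the tail is absorbed. A later contraction replaces an edge by edges that lead to $e$ exactly when it did, and a split produces narrow outlets. For the same reason, irrelevant outlets stay irrelevant.

Let $A$ be the demand of the original nodes whose committed paths contain $e$, and let $S$ be $A$ plus the inflow of the relevant outlets. A mixed outlet is wide, so $S\le x(e)+1$. Lemma 4, applied to the relevant outlets, gives
$$\mathbb E\big[e^{\theta g(e)}\mid\text{current state}\big]\le e^{4\theta S}.$$

Let $B$ be the event that $x(e)$ ever exceeds $9$. Since $x(e)$ is a nonnegative martingale, $\Pr(B)\le f(e)/9$. Just before the shift at which this first happens, $S\le10$. That shift raises the inflow of at most one outlet, by at most $9$, so afterwards $S\le19$. Hence
$$\mathbb E\big[e^{\theta g(e)}\mathbf 1_B\big]\le e^{3.8}f(e)/9\le5f(e).$$
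Outside $B$ we have $g(e)\le9$, and so $e^{\theta g(e)}-1\le g(e)$. In total, $\mathbb E[e^{\theta g(e)}-1]\le6f(e)$. Undoing the scaling proves the theorem. □

## 4. Schedules with few trees

Averaging independent trees until the error is $\epsilon$ leads to a bound of order $\epsilon^{-2}$. Instead, we sample only until every edge has small *constant* relative error. We then subtract the sample from the flow and pass the remainder, including the sampling error, to the next round.

### 4.1. Algorithm

Constant relative error is cheap only when no edge carries a tiny positive flow. The spines let us remove such edges.

**Lemma 5.** Let $f$ be any flow on the core of Lemma 1, and let $\eta>0$. In polynomial time one can find a flow $f'$ on the core such that no demand decreases, every load increases by at most $3\eta$, and every edge carries either $0$ or at least $\eta$.

*Proof:* Add demand $2\eta$ at the start of each spine and route it along the spine. Call the result $\tilde f$. Let $s$ be the tree flow with the same demands that uses only spine edges.

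Replace each node by an arc carrying its load, and identify the heads of the terminals' arcs. In this graph $\tilde f-s$ is a real circulation. By the integrality theorem for circulations [13], each of its values can be rounded up or down to an adjacent multiple of $\eta$ so that it remains a circulation. Add $s$ back to obtain $f'$.

Every edge value and load differs from that of $\tilde f$ by less than $\eta$. Spine edges therefore carry at least $\eta$. On the other edges $s$ vanishes, so they carry nonnegative multiples of $\eta$. □

**Table 2.** Algorithm **FewTrees**. Here $C$ is a sufficiently large absolute constant.

1. Compute the optimal flow $f_0$ on the core of Lemma 1. Set $I=\lceil\log_8(4/\epsilon)\rceil$.
2. For $i=0,\dots,I-1$:
   - Set $\eta_i=2^{-i}\epsilon/12$ and $k_i=\lceil C(2^{-i}/\epsilon+1)\ln\Delta\rceil$.
   - Obtain $f_i'$ from $f_i$ by Lemma 5 with $\eta=\eta_i$.
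   - Let $h_i$ be the average of $k_i$ independent outputs of **RandomTree** on $f_i'$. Resample until $\frac67f_i'\le h_i\le\frac87f_i'$ on every edge.
   - Give each of these $k_i$ trees the duration $\frac78\cdot8^{-i}/k_i$.
   - Set $f_{i+1}=f_i'-\frac78h_i$.
3. Divide all durations by $1+3\epsilon/4$.

### 4.2. Analysis

We use a standard Bernstein-type estimate.

**Lemma 6.** Let $X\ge0$ satisfy $\mathbb E[e^X-1]\le V$, and let $0<t\le2V$. The average of $k$ independent copies of $X$ differs from $\mathbb EX$ by more than $t$ with probability at most $2\exp(-kt^2/(4V))$.

*Proof:* For $|s|\le1$, the power series gives $e^{sX}\le1+sX+s^2(e^X-1)$. Hence $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2V}$. Apply Markov's inequality with $s=\pm t/(2V)$. □

**Theorem 2.** For every uniform network and $0<\epsilon<1$, **FewTrees** returns a schedule with $O(\epsilon^{-1}\log\Delta)$ trees and lifetime at least $(1-\epsilon)T^*$. Its expected number of arithmetic operations is polynomial in the input size and $1/\epsilon$.

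*Proof:* The test on $h_i$ ensures that $0\le f_{i+1}\le f_i'/4$ on every edge. The demands of $f_{i+1}$ are one eighth of those of $f_i'$. So $f_{i+1}$ is a flow, and its loads are at most a quarter of those of $f_i'$. By (2), Lemma 5 and induction, the loads of $f_i'$ are at most
$$L_i=2\cdot4^{-i}+6\eta_i .$$

For an edge with $f_i'(e)\ge\eta_i$, apply Theorem 1 and Lemma 6 with
$$X=\frac{g(e)}{80L_i},\qquad V=\frac{2f_i'(e)}{L_i},\qquad t=\frac{f_i'(e)}{560L_i}.$$
The test fails on this edge with probability at most $2\exp(-\Omega(k_i\eta_i/L_i))$. It cannot fail on an edge of zero flow. There are fewer than $\Delta^2$ edges, and $L_i/\eta_i=24\cdot2^{-i}/\epsilon+6$. For large $C$, each attempt therefore succeeds with probability at least $1/2$. The number of trees is
$$\sum_{i<I}k_i=O\big((\epsilon^{-1}+I)\log\Delta\big)=O(\epsilon^{-1}\log\Delta).$$

It remains to check the energy constraints. Before step 3, the total duration is $\tau=1-8^{-I}\ge1-\epsilon/4$. The demands of $f_i'$ are at least $8^{-i}$ times those of $f_0$. So the trees of round $i$, carrying the true data, pass at most $\frac78\ell_{h_i}(w)$ through a core node $w$. The total over all rounds is at most
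$$\sum_{i<I}\big(\ell_{f_i'}(w)-\ell_{f_{i+1}}(w)\big)\le\ell_{f_0}(w)+3\sum_i\eta_i\le\ell_{f_0}(w)+\frac\epsilon2 .$$
By (1) and (2), sensor $w$ spends at most
$$\ell_{f_0}(w)+\frac\epsilon2-\tau c^rD_w\le1+\frac\epsilon2+(1-\tau)\le1+\frac{3\epsilon}4 .$$
The same bound holds for non-core sensors, by Section 2.3. After step 3 the schedule is feasible, and its lifetime is at least $(1-\epsilon/4)/(1+3\epsilon/4)\ge1-\epsilon$. □

### 4.3. Unequal sensors

Without uniformity, no bound in terms of $\Delta$ and $\epsilon$ is possible. Let a well-powered source reach a well-powered gateway only through $q$ parallel weak relays whose own data is negligible. Then $k$ trees use at most $k$ of the relays, while the optimum uses all $q$.

Theorem 1 still helps when the differences are moderate. Let the reserves $E_v$ lie in $[E_{\min},E_{\max}]$ and the link costs $c^t(e)$ in $[c_{\min},c_{\max}]$, with $c^r\le c_{\min}$. This covers the radio model of [16]. Put $\rho=E_{\max}c_{\max}/(E_{\min}c_{\min})$.

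**Theorem 3.** In such a network, for $0<\epsilon<1$, a schedule with $O(\rho\,\epsilon^{-2}\log K)$ trees achieves lifetime at least $(1-\epsilon)T^*$.

*Proof:* Take an acyclic optimal flow $f$ with $T^*=1$, and give each link into a base station its own terminal. All loads are at most $L=E_{\max}/c_{\min}$. Let $P_v$ be the energy that $v$ spends in the random tree flow $g$ of Theorem 1. Then $\mathbb EP_v\le E_v$, and $P_v\le2c^t(e)g(e)$ for the edge $e$ that $v$ uses. For $X=P_v/(160Lc_{\max})$, convexity gives
$$\mathbb E[e^X-1]\le\sum_{e\text{ leaving }v}\frac{c^t(e)}{c_{\max}}\cdot\frac{2f(e)}L\le\frac{2E_v}{Lc_{\max}} .$$
By Lemma 6, the average of $P_v$ over $k$ samples exceeds $(1+\epsilon)E_v$ with probability at most $2\exp(-\Omega(k\epsilon^2/\rho))$. Take a union bound over the sensors, and run each tree for time $1/(k(1+\epsilon))$. □

## 5. Lower bounds

The networks in this section are uniform, and all their sensors have the same rate $1/N$. We keep $E=c^t+c^r=1$, but no longer normalize $T^*$. A *node of weight* $\omega$ is a sensor together with $\omega N-1$ leaves that link only to it. Weights are positive and rational, and $N$ is a common denominator.

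Both constructions build on the example of Chen et al. [4]. A *triangle of depth* $p$ has $i$ nodes in layer $i$, for $1\le i\le p$, and each node links to every node of the next layer. We write $H_p=1+\frac12+\dots+\frac1p$.

### 5.1. Approximate lifetime

**Theorem 4.** Let $0<\epsilon\le1/2$ and $\Delta\ge2/\epsilon$. There is a uniform network with $\Delta$ gateways and equal rates in which every schedule of lifetime at least $(1-\epsilon)T^*$ has at least $\ln(\epsilon\Delta/2)/(4\epsilon)$ trees.

*Proof:* Fix an integer $q$ with $2\le q\le\Delta$, and let $p=\lfloor\Delta/q\rfloor$. Take a triangle of depth $p$ whose nodes in layer $i$ have weight $1/i$. Link each node of the last layer to $q$ gateways of its own, each of weight $1-1/q$. Add $\Delta-pq$ sensors that link only to the base station. Splitting evenly at every node gives loads at most $1$ per unit time, so $T^*\ge1$.

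Consider a schedule with $k$ trees and lifetime $T$. Some tree has duration at least $T/k$. In that tree, the path from the top node meets every layer, so it delivers data at rate at least $H_p$ to one gateway. This gateway spends at least $T(1-1/q-1/N)+TH_p/k$. Since $N\ge q$,
$$\frac{T^*}{T_k}\ge1-\frac2q+\frac{H_p}k. \tag{7}$$

Take $q=\lceil1/\epsilon\rceil$. If $T_k\ge(1-\epsilon)T^*$, then (7) gives $H_p/k\le4\epsilon$. Finally, $H_p\ge\ln(p+1)\ge\ln(\epsilon\Delta/2)$. □

**Corollary 1.** For $\Delta\ge16$ and $1\le k\le\sqrt\Delta$, the supremum of $T^*/T_k$ over uniform networks with $\Delta$ gateways is $1+\Theta((\log\Delta)/k)$.

*Proof:* For the lower bound, put $q=4k$ in (7) to get $T^*/T_k\ge1+H_p/(2k)$, where $H_p=\Omega(\log\Delta)$.

For the upper bound, write the number of trees in Theorem 2 as at most $C'\epsilon^{-1}\ln\Delta$. If $k\ge2C'\ln\Delta$, take $\epsilon=C'(\ln\Delta)/k$. Otherwise take $\epsilon=1/2$ and keep the $k$ trees of longest duration. This gives $T^*/T_k\le4C'(\ln\Delta)/k$. □

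### 5.2. Exact lifetime

**Theorem 5.** Every uniform network has a schedule of lifetime $T^*$ with at most $\binom\Delta2+1$ trees. For every $\Delta$, some uniform network with equal rates needs this many.

*Proof:* Let $f$ be the flow of Lemma 1. If every non-terminal of the core independently picks an outgoing edge in proportion to $f$, the resulting tree flow has mean $f$, by induction in topological order. The flows with these demands lie in an affine space of dimension $m-n\le\binom\Delta2$. By Carathéodory's theorem, $f$ is a convex combination of at most $\binom\Delta2+1$ tree flows.

For the lower bound, take a triangle of depth $\Delta$ whose last layer consists of the gateways. Let $\Omega$ be the set of positive weight vectors $\omega$ that sum to $1$ in each layer. It is an open subset of an affine space of dimension $\binom\Delta2$.

For rational $\omega\in\Omega$, let each node of layer $i$ send $(1-\omega_v)/i$ to each node $v$ of layer $i+1$. This gives every triangle node load $1$ per unit time. All sensors have the same rate, so an optimal schedule must have time-averaged load at most $1$ at every node. But in every tree, the loads in layer $i$ sum to $i$. Hence all the averaged loads in the triangle equal $1$.

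Suppose an optimal schedule uses $k$ trees for fractions $t_1,\dots,t_k$ of the time. For triangle nodes $u,v$, let $A_j(v,u)$ indicate that the path from $u$ in tree $j$ contains $v$. The matrices $A_j$ are unitriangular, and
$$\omega=\Big(\sum_{j=1}^kt_jA_j\Big)^{-1}\mathbf 1 .$$

There are finitely many choices of $(A_1,\dots,A_k)$, independently of $N$. For each, the right side is a polynomial map on a simplex of dimension $k-1$. If $k\le\binom\Delta2$, the union of these images meets $\Omega$ in a relatively closed set of measure zero. Some rational $\omega\in\Omega$ avoids it. □

## 6. Related works

Chang and Tassiulas [3] formulated maximum lifetime routing as a linear program. The formulation by trees that we study is that of Xue, Cui and Nahrstedt [16]. In the different model where relays fuse their inputs into one packet, Kalpakis and Tang [8] compute optimal schedules with linearly many trees. Buragohain, Agrawal and Suri [2] show that choosing the best single tree for uncompressed data is NP-hard.

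Tree flows are also known as *confluent flows*. Chen, Rajaraman and Sundaram [5] analyze independent choices of next hops. This preserves expected flows, but their approximation guarantee is polynomial in the network size. Chen et al. [4] round a flow with unit loads and $\Delta$ terminals to one tree with loads at most $1+\ln\Delta$, and show that $H_\Delta$ can be necessary. Their rounding is deterministic and does not preserve the flow on individual edges, which our subtraction step requires in expectation. Donovan et al. [6] allow each node several next hops at once, and Shepherd, Vetta and Wilfong [14] treat a single tree under unequal capacities. Rounding that preserves linear costs has been studied for unsplittable flows, for example in [15], but there the paths need not form a tree.

Sampling gives sparse approximate solutions of general packing problems, with support proportional to $\epsilon^{-2}$ [1,11]. Klein and Young [9] show that this dependence is necessary in general. Theorem 2 shows that aggregation trees in uniform networks avoid it.

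Several of our tools are borrowed. Contraction and sawtooth cycles come from [4], and the ordered tree components in Lemma 1 follow [6]. Unbiased shifts along alternating cycles are the basic step of dependent rounding [7]. Lemma 3 is a counting argument in the style of iterative rounding [10]. Repeated approximation of a residual appears in work on the approximate Carathéodory theorem [12]. To our knowledge, the tying and splitting rules behind Theorem 1, and the resulting bounds on the number of trees, are new.

**Table 3.** Comparison for uniform networks.

| Method | Fraction of $T^*$ | Number of trees |
|---|---|---|
| AggregationTree [16] | $1-\epsilon$ | $O(\epsilon^{-2}K\log K)$ |
| Basic solution of the program in [16] | $1$ | at most $K$ |
| Confluent rounding [4] | $\Omega(1/\log\Delta)$ | $1$ |
| Theorem 2 | $1-\epsilon$ | $O(\epsilon^{-1}\log\Delta)$, tight for $2/\sqrt\Delta\le\epsilon\le1/2$ |
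| Theorem 5 | $1$ | at most $\binom\Delta2+1$, tight |

## 7. Conclusion

With equal batteries and a fixed transmission power, the number of aggregation trees that a network needs is governed by its number of gateways. In the worst case it is $\Theta(\epsilon^{-1}\log\Delta)$ for accuracy $2/\sqrt\Delta\le\epsilon\le1/2$, and exactly $\binom\Delta2+1$ for the optimum. The constant in Theorem 2 is large, and we have not tried to reduce it.

Three questions remain open. We have not determined the number of trees for positive $\epsilon$ near or below $1/\Delta$. We do not know whether the factor $\epsilon^{-2}$ in Theorem 3 is necessary. Finally, our lower bounds use directed links, and fewer trees may suffice in symmetric or geometric networks.
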